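# The Limits of State-Conditional Alignment: Horizon Bounds for Visual Domain Transfer in Finite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

State-conditional alignment, proposed by Liu and Cao, transfers an imitation policy by minimizing its source loss plus a conditional KL divergence between source and target latents. We determine how much this principle can guarantee. We consider finite systems with 0–1 loss, a state-feedback expert, distinguishable domains and arbitrary randomized encoders. Suppose that there are $A$ actions, the effective horizon is $H$, and each domain reveals the expert's action with error at most $\delta$ at every state.

In the worst case, the smallest target loss that any monotone bound in the two losses can certify is of order $\min\{1,\delta H\log(1+\sqrt{A/H})\}$. The learned policy itself can also fail. If $A\le1/\delta$ and $H$ exceeds $1/(A\delta^2)$ by a logarithmic factor, there is a system on which every minimizer of the objective, for every positive trade-off weight, is almost no better than guessing in at least one domain. Finally, when the full state can be decoded with error $\varepsilon$ and the number of actions is unrestricted, we compute the worst-case value of the objective exactly. For small $\delta$, the certified loss is of order $\delta$, $\delta\sqrt H$ or $\delta H$, according to whether a fixed $\varepsilon\le3/4$ is below, at or above $1/2$.

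## 1 Introduction

A vision-based policy trained in one environment often fails when the appearance of the environment changes. A common remedy is to learn features whose distribution is the same in both domains [1, 4]. Matching marginal distributions is known to conflict with accuracy when the label distributions differ [13], which has motivated conditional forms of matching [11].

Liu and Cao [9] bring conditional matching to closed-loop imitation. Their method, State-Conditional Adversarial Learning (SCAL), matches latent distributions given the full system state. For the 0–1 loss, their Theorem 4.1 reads

$$\mathcal J_t\le \mathcal J_s+\sqrt{\tfrac{2\gamma}{1-\gamma}(L+\sigma)}.$$

Here $\mathcal J_s$ and $\mathcal J_t$ are the imitation losses, $L$ is the alignment loss, and $\sigma$ is the divergence between the raw observation models. Their Proposition 4.1 then proposes $\mathcal J_s+L$ as a surrogate for $\mathcal J_s+\mathcal J_t$.

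One could sharpen the inequality, remove $\sigma$, or reweight the surrogate. All of these rely on some encoder making $\mathcal J_s$ and $L$ small together. This can be impossible even when the task is easy. To align latents at a state, each domain must reproduce the mistakes that the other makes at that state. An image can show the correct action without showing the state well enough to do so.

We quantify this obstruction for the finite systems of Section 2. Our contributions are as follows.

- We find, up to universal constants, the best worst-case guarantee obtainable from any monotone bound in $(\mathcal J_s,L)$. It loses a factor $\sqrt H$ even with two actions and four states (Theorem 4.1).
- We construct a system on which no weighting of the surrogate works. For $A\le 1/\delta$, this locates the horizon at which the surrogate breaks down, up to a logarithmic factor (Theorem 4.2).
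- Given a state decoder and no limit on the number of actions, we reduce the worst-case trade-off between $\mathcal J_s$ and $L$ exactly to a problem on four points. It has a phase transition at decoding error $1/2$ (Theorem 4.3).

All results concern population losses, so the lower bounds persist with unlimited data and an ideal discriminator.

## 2 Problem Formulation

### 2.1 Definition and Imitation Objective

We use the model of [9]. In domain $i\in\{s,t\}$,

$$x_0\sim\mathcal X_0,\quad y_k\sim e_i(\cdot\mid x_k),\quad l_k=E(y_k),\quad u_k=D(l_k),\quad x_{k+1}=f(x_k,u_k).$$

The sets of states, actions and observations are finite, and the expert is a map $\pi_\beta:\mathcal X\to\mathcal U$. A *policy* is any pair $(E,D)$, with any latent space. We make two further conventions.

1. The two domains have disjoint observation sets, as happens when their backgrounds differ. A policy therefore has a source branch and a target branch, which can be chosen separately.
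2. The encoder may randomize. Equivalently, it is deterministic and each observation carries an independent uniform noise coordinate.

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Let $p_s(x)$ be the discounted state visitation distribution of the policy in the source domain. Let $p_i(l\mid x)$ be the law of the latent given the state in domain $i$. The losses are

$$\mathcal J_i=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_i\big(u_k\ne\pi_\beta(x_k)\big),\qquad L=\mathbb E_{p_s(x)}\,d_{\rm KL}\big(p_s(l\mid x)\,\|\,p_t(l\mid x)\big).$$

For a system $S$ and a weight $\lambda>0$, define

$$V_\lambda(S)=\min_{(E,D)}\ (\mathcal J_s+\lambda L).$$

Replacing the latent by the action preserves $\mathcal J_s$ and $\mathcal J_t$ and does not increase $L$. The minimum is therefore attained, by compactness and lower semicontinuity. A constant policy shows that $V_\lambda\le1$.

### 2.2 Sensor Quality

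**Definition 2.1 (Readable actions).** For $A\ge2$, the class $\mathcal C(A,\delta)$ consists of the systems with $A$ actions in which each domain has a rule $\pi_i$ with

$$\mathbb P_{y\sim e_i(\cdot\mid x)}\big(\pi_i(y)\ne\pi_\beta(x)\big)\le\delta\quad\text{for every state }x.$$

**Definition 2.2 (Readable states).** For $0<\delta\le\varepsilon<1$, the class $\mathcal D(\delta,\varepsilon)$ consists of the systems in $\bigcup_A\mathcal C(A,\delta)$ in which each domain also has a decoder $g_i$ with

$$\mathbb P_{y\sim e_i(\cdot\mid x)}\big(g_i(y)\ne x\big)\le\varepsilon\quad\text{for every state }x.$$

In both classes, the policy with branches $\pi_s,\pi_t$ has $\mathcal J_s,\mathcal J_t\le\delta$ at every horizon. We compare alignment with this benchmark.

## 3 Related Works

### 3.1 Imitation Learning

Ross and Bagnell [10] showed that a one-step error can be amplified by a factor of the horizon. Foster, Block and Misra [3] control such amplification through the Hellinger distance between trajectory laws. Lemma 4.1 below is a routine use of these two ideas and of the chain-rule argument in [9]. Our contribution is to determine which pairs $(\mathcal J_s,L)$ an encoder can reach, and how the optimal encoders behave in closed loop.

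### 3.2 Distribution Alignment

The lower bound of Zhao et al. [13] concerns marginal alignment and vanishes when the label distributions agree. Tachet des Combes et al. [11] extend it, and observe that alignment given the label is compatible with a perfect classifier. In the hard systems for Theorems 4.1 and 4.3, the two domains have identical state and label distributions, so those lower bounds are zero.

Exact alignment given the label is the equalized odds condition of Hardt, Price and Srebro [5], who enforce it by randomized post-processing. More generally, an exactly aligned latent is a common garbling of two experiments in the sense of Blackwell [2]. Kolchinsky studies the most informative common garbling [7] and a relaxation of it by conditional mutual information [8]. The latter is the closest trade-off to ours that we know. Johansson, Sontag and Ranganath [6] discuss the information lost by invariant representations. We know of no earlier matching bounds for KL alignment given a state finer than the label.

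## 4 Limits of Transfer via Alignment

### 4.1 The Best Possible Bound

**Definition 4.1 (Certificate).** Fix $\gamma$ and one of the classes above. A *certificate* is a function $B$, nondecreasing in both arguments, such that $\mathcal J_t\le B(\mathcal J_s,L)$ for every system in the class and every policy.

**Lemma 4.1.** *The function $2(\mathcal J_s+HL)$ is a certificate. Every certificate satisfies $B(\mathcal J_s,L)\ge\frac13\min\{1,\mathcal J_s+HL\}$.*

*Proof.* See Appendix 8.1. ∎

Thus the smallest target loss that can be certified on a system, using the best inequality and the best policy, lies between $V_H/3$ and $2V_H$.

**Theorem 4.1.** *For all $A\ge2$, $0<\delta\le1/2$ and $H>1$, let*

$$R=\min\Big\{1,\ \delta H\log\big(1+\sqrt{A/H}\big)\Big\}.$$

*Then*

$$\frac{R}{288}\ \le\ \sup_{S\in\mathcal C(A,\delta)}V_H(S)\ \le\ 7R.$$

*The lower bound holds on a system with $2A(A-1)$ states whose target observation always reveals the expert's action.*

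*Proof.* See Appendix 8.2. ∎

*Remark.* For $A\le H$, the rate is of order $\min\{1,\delta\sqrt{AH}\}$. Allowing a certificate to depend on $\sigma$ does not help, because $\sigma=\infty$ for all distinguishable domains.

### 4.2 Failure of the Surrogate

A weak certificate could still select a good policy. The next theorem shows that the selected policy can fail too.

Call a policy *Pareto-optimal* if no other policy lowers one of $\mathcal J_s$ and $L$ without raising the other. Every minimizer of $\mathcal J_s+\lambda L$ with $\lambda>0$ is Pareto-optimal. So is every minimizer of any other strictly increasing function of the two losses.

**Theorem 4.2.** *Let $A\ge2$ and $0<\delta\le1/A$.*

*(a) On every system in $\mathcal C(A,\delta)$, every minimizer of $\mathcal J_s+HL$ satisfies*

$$\max\{\mathcal J_s,\mathcal J_t\}\le14\,\delta\sqrt{AH}.$$

*(b) Let $0<\zeta\le1/2$ and suppose that*

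$$H\ge\frac{1300}{\zeta^3}\cdot\frac{\log(6/(\delta\zeta))}{A\delta^2}.$$

*Then there is a system in $\mathcal C(A,\delta)$ on which every Pareto-optimal policy satisfies*

$$\max\{\mathcal J_s,\mathcal J_t\}\ge1-\frac1A-\zeta.$$

*Proof.* See Appendix 8.3. ∎

Uniform guessing has loss $1-1/A$. Hence a suitably weighted surrogate always works well below the horizon $1/(A\delta^2)$. A logarithmic factor above that horizon, it can fail for all weights simultaneously.

*Remark.* Part (b) is a statement about the objective. It does not exclude methods that use other information, such as expert labels on target images.

### 4.3 A Phase Transition in State Visibility

Let $\mathcal Q(\delta,\varepsilon)$ be the set of pairs $(\mu,\nu)$ of probability vectors on $\{0,1,2,3\}$ such that

$$\frac{\mu_0}{1-\delta}+\frac{\mu_2}{1-\varepsilon}+\mu_3\le1,\qquad \frac{\nu_0}{1-\delta}+\frac{\nu_1}{1-\varepsilon}+\nu_3\le1.\tag{1}$$

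The four points stand for the expert's action, a mistake of the source sensor, a mistake of the target sensor, and a default action. Define

$$\Phi_\lambda(\delta,\varepsilon)=\min_{(\mu,\nu)\in\mathcal Q(\delta,\varepsilon)}\big[1-\mu_0+\lambda\,d_{\rm KL}(\mu\|\nu)\big].$$

**Theorem 4.3.** *Let $0<\delta\le\varepsilon<1$.*

*(a) For every $\gamma$ and every $\lambda>0$,*

$$\sup_{S\in\mathcal D(\delta,\varepsilon)}V_\lambda(S)=\Phi_\lambda(\delta,\varepsilon).$$

*(b) Suppose that $\varepsilon\le3/4$ and $\lambda\ge1$. Put $\kappa=(2\varepsilon-1)/(1-\varepsilon)$ and*

$$\Psi=\begin{cases}1/|\kappa|,&\kappa\le-\lambda^{-1/2},\\ \sqrt\lambda,&|\kappa|\le\lambda^{-1/2},\\ \kappa\lambda,&\kappa\ge\lambda^{-1/2}.\end{cases}$$

*Then $\frac18\min\{1,\delta\Psi\}\le\Phi_\lambda(\delta,\varepsilon)\le120\min\{1,\delta\Psi\}$.*

*Proof.* See Appendix 8.4. ∎

Taking $\lambda=H$ gives the best worst-case certified loss, up to constants and truncation at 1:

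| State decoding error | Certified target loss |
|---|---|
| $\varepsilon\le\frac12-H^{-1/2}$ | $\delta/(1-2\varepsilon)$ |
| within $H^{-1/2}$ of $\frac12$ | $\delta\sqrt H$ |
| $\frac12+H^{-1/2}\le\varepsilon\le\frac34$ | $(2\varepsilon-1)\,\delta H$ |

In the first regime, minimizing $\mathcal J_s+HL$ loses no factor that depends on the horizon or on the number of actions. In the third regime, for fixed $\varepsilon$, no certificate avoids the full factor $H$.

## 5 Proposed Constructions

This section defines the three hard systems. A *pair* always means an ordered pair $(b,n)$ of distinct actions.

### 5.1 The Distractor System

A state consists of a pair $(b,n)$ and a flag, *clean* or *noisy*. The initial state is uniform and never changes. The expert plays $b$, and the target always shows $b$. The source shows $b$, except that in a noisy state it shows $n$ with probability $\delta$.

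Let $a_b$ be the law of the policy's action when the source shows $b$. Define

$$\alpha=\frac1A\sum_b a_b(b),\qquad w=\frac{1-\alpha}{A-1},\qquad\Delta=\alpha-w.$$

Then $w$ is the average of $a_b(n)$ over pairs, and

$$\mathbb P_s(u=n\mid\text{clean})=w,\qquad\mathbb P_s(u=n\mid\text{noisy})=w+\delta\Delta.\tag{2}$$

The target cannot see the flag, so its two corresponding probabilities share one value $v\le1/(A-1)$.

### 5.2 The Counting System

Here the dynamics detect the difference in (2) and send the two domains to different states. Put

$$\bar\eta=(\delta\zeta/6)^4,\qquad m=\Big\lceil\frac{40\log(1/\bar\eta)}{A\delta^2\zeta^2}\Big\rceil.$$

The initial state holds independent uniform pairs $(b_1,n_1),\dots,(b_m,n_m),(b,n)$, an independent fair bit $\iota$, a clock, and a counter set to zero. All later transitions are deterministic.

Round $j=1,\dots,m$ consists of a clean step and then a noisy step, with the observations and expert of Section 5.1 for the pair $(b_j,n_j)$. Playing $n_j$ lowers the counter by one at the clean step and raises it by one at the noisy step.

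After round $m$, the system enters the absorbing state $(\mathsf S_\iota,b,n)$ if the counter is at least $m\delta\zeta/2$. Otherwise it enters the absorbing state $(\mathsf T,b,n)$. These states use new target symbols $\langle b,n\rangle$ and $[b,n]$:

| State | Expert plays | Source shows | Target shows |
|---|---|---|---|
| $(\mathsf S_0,b,n)$ | $b$ | $b$ | $\langle b,n\rangle$ |
| $(\mathsf S_1,b,n)$ | $b$ | $b$ | $[b,n]$ with probability $\delta$, else $\langle b,n\rangle$ |
| $(\mathsf T,b,n)$ | $n$ | $n$ | $[b,n]$ |

The source symbols are the same as in the rounds. Reading $\langle b,n\rangle$ as $b$ and $[b,n]$ as $n$ shows that the system is in $\mathcal C(A,\delta)$.

### 5.3 The Tree System

Fix an integer $d\ge1$ with $\varepsilon/d\le1-\varepsilon$. Let $\Omega$ be a rooted tree of depth $N$. Its root $o$ has $2d$ children, and every other vertex of depth less than $N$ has $d$ children.

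The root forms a *source block* with $d$ of its children and a *target block* with the other $d$. Every other internal vertex forms a block with its children. That block belongs to the domain opposite to the block in which the vertex is a child. The blocks of one domain are thus pairwise disjoint. Identify each block with $\mathbb Z_{d+1}$.

For domain $i$, define a random permutation $\xi_i$ of $\Omega$. Draw $k$ uniformly from $\{1,\dots,d\}$, and independently do one of the following:

- with probability $1-\varepsilon$, move nothing;
- with probability $\varepsilon-\delta$, rotate by $k$ every block of domain $i$ except its root block;
- with probability $\delta$, rotate by $k$ every block of domain $i$.

There are $|\Omega|$ actions. A state is a bijection $x:\mathcal U\to\Omega$, drawn uniformly and never changed. The expert plays $x^{-1}(o)$, and domain $i$ shows $y=\xi_i^{-1}\circ x$.

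The decoder $g_i(y)=y$ has error $\varepsilon$, and the rule $\pi_i(y)=y^{-1}(o)$ has error $\delta$. The system is therefore in $\mathcal D(\delta,\varepsilon)$.

## 6 Worked Example

Take $A=2$ in Section 5.1. A vehicle must steer left or right. The target camera always shows the correct direction. The source camera shows the wrong direction with probability $\delta$ on one of two road surfaces that look alike.

Following the camera gives $\mathcal J_s=\delta/2$ and $\mathcal J_t=0$. Perfect alignment requires $w=v=w+\delta\Delta$ by (2). Hence $\Delta=0$ and $\mathcal J_s=\mathcal J_t=1/2$, however small $\delta>0$ is. Theorem 4.1 gives the robust form of this collapse: the best certified loss on these four states is of order $\min\{1,\delta\sqrt H\}$.

## 7 Future Works

We do not know whether the logarithm in Theorem 4.2(b) is necessary. The tree system uses many actions, and the joint dependence on $A$ and $\varepsilon$ remains open. Our lower bounds apply to the more general model of [9], since they are instances of it. Our upper bounds would need new arguments for continuous actions or experts with memory.

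## 8 Appendix

Logarithms are natural. We use data processing, the inequalities of Pinsker and Bernstein, and the standard bound

$$\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le d_{\rm KL}(P\|Q).\tag{3}$$

In particular, $(\sqrt{P(F)}-\sqrt{Q(F)})^2\le d_{\rm KL}(P\|Q)$ for every event $F$. We write $\mathrm{kl}(p\|q)$ for the divergence between two Bernoulli laws.

### 8.1 Proof of Lemma 4.1

Draw an independent time $K$ with $\mathbb P(K=k)=(1-\gamma)\gamma^k$. Let $P_i$ be the law of $(K,x_0,l_0,\dots,l_K)$ in domain $i$. Let $L_j$ be the expected conditional latent divergence at step $j$ of the source process. By the chain rule,

$$d_{\rm KL}(P_s\|P_t)=\sum_k(1-\gamma)\gamma^k\sum_{j\le k}L_j=\sum_j\gamma^jL_j=HL.$$

The event $u_K\ne\pi_\beta(x_K)$ has probability $\mathcal J_i$ under $P_i$. By (3), $\sqrt{\mathcal J_t}\le\sqrt{\mathcal J_s}+\sqrt{HL}$, so $\mathcal J_t\le2(\mathcal J_s+HL)$.

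For the second claim, take a fully observed system with a start state and two absorbing states, *good* and *bad*. The expert always plays action 0. From the start, action 0 leads to good and every other action leads to bad. With the appropriate number of actions, this system belongs to every class considered.

A policy that ignores its input and errs with probability $j$ has $\mathcal J_s=\mathcal J_t=j$ and $L=0$. Hence $B(j,0)\ge j$.

Next take the latent to be the action, and let the source branch always play 0. Let the target branch play 1 with probability $q$ at the start, always at bad, and never at good. Then $\mathcal J_s=0$, $HL=-\log(1-q)$ and $\mathcal J_t=q$. Hence $B(0,L)\ge1-e^{-HL}$.

By monotonicity and the inequality $1-e^{-z}\ge\frac12\min\{1,z\}$,

$$B(j,L)\ge\max\big\{j,\tfrac12\min\{1,HL\}\big\}\ge\tfrac13\min\{1,j+HL\}.\qquad∎$$

### 8.2 Proof of Theorem 4.1

Write $z=\sqrt{A/H}$.

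**Upper bound.** Put $\rho=\delta H\min\{z,1\}$. Then

$$\delta\le\rho\le1.5\,\delta H\log(1+z).$$

If $\rho>1$, the claim follows from $V_H\le1$. Otherwise use randomized response [12]: in domain $i$, the latent is a uniform action with probability $\rho$, and is $\pi_i(y)$ otherwise. The head plays the latent, so $\mathcal J_s\le\delta+\rho$.

Fix a state and let $p,q$ be the two latent laws. Both rules give probability at least $1-\delta$ to the same action, so $d_{\rm TV}(p,q)\le\delta$. All entries of $p$ and $q$ are at least $\rho/A$. Therefore

$$d_{\rm KL}(p\|q)\le\sum_u(p_u-q_u)\log\frac{p_u}{q_u}\le2\delta\log\Big(1+\frac{\delta A}{\rho}\Big)\le4\delta\log(1+z),$$

where the last step uses $\delta A/\rho=\max\{z,z^2\}$. Thus $V_H\le2\rho+4\delta H\log(1+z)\le7\delta H\log(1+z)$.

**Lower bound.** Take any policy on the distractor system and put $V=\mathcal J_s+HL$. We may assume $V\le1/8$.

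The clean states give $1-\alpha\le2\mathcal J_s\le2V$, so $\Delta\ge1/2$. Also $v=\mathcal J_t/(A-1)$, and $\mathcal J_t\le2V$ by Lemma 4.1. Hence

$$w,v\le r:=4V/A.$$

Put $h=\delta\Delta\ge\delta/2$. Apply data processing to the flag and the indicator of $u=n$. By (2),

$$2L\ge\mathrm{kl}(w\|v)+\mathrm{kl}(w+h\|v).$$

In particular $V>0$. If $h\le8r$, then (3) gives

$$2L\ge\tfrac12\big(\sqrt{w+h}-\sqrt w\big)^2\ge\frac{h^2}{8(w+h)}\ge\frac{h^2}{72r}.$$

If $h>8r$, then the inequality $\mathrm{kl}(p\|v)\ge p(\log(p/v)-1)$ gives

$$2L\ge h\big(\log(h/r)-1\big)\ge\tfrac h3\log(1+h/r).$$

In both cases $2L\ge\frac h{72}\log(1+h/r)$. Writing $V=\delta H\omega$ and using $V\ge HL$, we obtain

$$\omega\ge\frac1{288}\log\Big(1+\frac{z^2}{8\omega}\Big).$$

If $\omega\le z/8$, this gives $\omega\ge\log(1+z)/288$. Otherwise $\omega>z/8\ge\log(1+z)/8$. ∎

### 8.3 Proof of Theorem 4.2

Part (a) follows from Lemma 4.1, Theorem 4.1 and $\log(1+z)\le z$.

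For part (b), use the counting system. The hypothesis on $H$ implies $H\ge8m/\zeta$. The total discounted weight of the rounds is therefore

$$1-\gamma^{2m}\le2m/H\le\zeta/4.$$

Take a Pareto-optimal policy with $\mathcal J_s<1-1/A-\zeta$. We show that $\mathcal J_t\ge1-1/A-\zeta$.

We may replace the latent by the action. This leaves $\mathcal J_s$ and $\mathcal J_t$ unchanged and cannot raise $L$, so the policy remains Pareto-optimal. Its target branch then minimizes $L$ given its source branch. This minimum is finite, as the uniform target branch shows.

**Part A: the source branch is informative.** Define $a_b,\alpha,w,\Delta$ as in Section 5.1. Note that $\alpha=\frac1A+\frac{A-1}A\Delta$ and $w=\frac{1-\Delta}A$. If $\tau$ is the discounted weight of the noisy steps, then

$$1-\mathcal J_s=\alpha-\tau\delta\Delta=\frac1A+\Big(\frac{A-1}A-\tau\delta\Big)\Delta.$$

The coefficient of $\Delta$ lies in $[0,1]$. Hence $\Delta>\zeta$ and $w\le1/A$.

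**Part B: the domains separate.** In each domain, the net changes of the counter over the $m$ rounds are independent and identically distributed, with values in $\{-1,0,1\}$.

By (2), their mean in the source is $\delta\Delta>\delta\zeta$, and their second moment is at most $2w+\delta\le3/A$. In the target, their mean is zero and their second moment is at most $2v\le4/A$.

By Bernstein's inequality, the sum deviates from its mean by $m\delta\zeta/2$ in a given direction with probability at most

$$\exp\Big(-\frac{m(\delta\zeta/2)^2}{2(4/A+\delta\zeta/3)}\Big)\le\exp\Big(-\frac{mA\delta^2\zeta^2}{40}\Big)\le\bar\eta.$$

So the source reaches a $\mathsf T$-state with some probability $\eta\le\bar\eta$. The target reaches an $\mathsf S$-state with probability at most $\bar\eta$. In both domains, the counter is independent of $(b,n,\iota)$.

**Part C: alignment misreads $[b,n]$.** Fix a pair $(b,n)$. Let $c$ and $c'$ be the target's action laws on $\langle b,n\rangle$ and $[b,n]$. They enter $L$ only through a positive multiple of

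$$F(c,c')=\frac{1-\eta}2(K_0+K_1)+\eta\,d_{\rm KL}(a_n\|c'),$$

where

$$K_0=d_{\rm KL}(a_b\|c),\qquad K_1=d_{\rm KL}\big(a_b\,\|\,(1-\delta)c+\delta c'\big).$$

Hence $(c,c')$ minimizes $F$. Comparing it with $(a_b,\ (1-\bar\eta)a_b+\bar\eta a_n)$ gives

$$F(c,c')\le\tfrac12\log\frac1{1-\delta\bar\eta}+\bar\eta\log\frac1{\bar\eta}\le\bar\eta\Big(1+\log\frac1{\bar\eta}\Big)\le2\sqrt{\bar\eta}.$$

Since $\eta\le1/2$, we have $K_0+K_1\le8\sqrt{\bar\eta}$. The triangle inequality and Pinsker's inequality now give

$$\delta\,d_{\rm TV}(c',a_b)\le\sqrt{K_0/2}+\sqrt{K_1/2}\le\sqrt{K_0+K_1}\le\sqrt8\,\bar\eta^{1/4}\le\delta\zeta/2.$$

Therefore $c'(n)\le a_b(n)+\zeta/2$.

**Conclusion.** The expert plays $n$ at $(\mathsf T,b,n)$. Averaging over pairs, the target's accuracy in the $\mathsf T$-states is at most $w+\zeta/2$. Counting every action during the rounds and in the $\mathsf S$-states as correct, we get

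$$1-\mathcal J_t\le\frac\zeta4+\bar\eta+w+\frac\zeta2\le\frac1A+\zeta.\qquad∎$$

### 8.4 Proof of Theorem 4.3

Put $\bar\delta=\delta/(1-\delta)$ and $\bar\varepsilon=\varepsilon/(1-\varepsilon)=1+\kappa$. The constraints (1) are equivalent to

$$\mu_1\ge\bar\delta\mu_0+\bar\varepsilon\mu_2,\qquad\nu_2\ge\bar\delta\nu_0+\bar\varepsilon\nu_1.\tag{4}$$

**Part A: every system achieves $\Phi_\lambda$.** Fix a system in $\mathcal D(\delta,\varepsilon)$ and a pair $(\mu,\nu)\in\mathcal Q(\delta,\varepsilon)$. Let $r_s,r_t\ge0$ be the slacks in (4).

Let $W_0$ be the stochastic matrix from states to actions that plays the expert's action. Let $W_3$ be the one that plays a fixed default action. By the error bounds, the laws of $\pi_i(y)$ and $g_i(y)$ given the state can be written as

$$(1-\delta)W_0+\delta Z_i\qquad\text{and}\qquad(1-\varepsilon)I+\varepsilon M_i,$$

with stochastic matrices $Z_i$ and $M_i$.

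We claim that there are stochastic matrices $W_1,W_2$ from states to actions such that

$$\begin{aligned}\mu_1W_1&=\bar\delta\mu_0Z_s+\bar\varepsilon\mu_2M_sW_2+r_sW_3,\\ \nu_2W_2&=\bar\delta\nu_0Z_t+\bar\varepsilon\nu_1M_tW_1+r_tW_3.\end{aligned}\tag{5}$$

The right-hand sides are nonnegative and have row sums $\mu_1$ and $\nu_2$. Dividing by these sums defines a continuous self-map of the compact convex set of pairs $(W_1,W_2)$. If a sum is zero, its equation is vacuous and we set that output to $W_3$. Brouwer's theorem gives a fixed point, which proves the claim.

Take the latent to be the action. The source branch does the following:

- with probability $\mu_0/(1-\delta)$, it plays $\pi_s(y)$;
- with probability $\mu_2/(1-\varepsilon)$, it samples from row $g_s(y)$ of $W_2$;
- with the remaining probability $\mu_3+r_s$, it plays the default action.

The target branch is defined in the same way from $\nu_0,\nu_1,\pi_t,g_t$ and $W_1$.

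By (5), the two action laws given the state are $\sum_j\mu_jW_j$ and $\sum_j\nu_jW_j$. At every state, the source error is thus at most $1-\mu_0$. By data processing, the conditional divergence is at most $d_{\rm KL}(\mu\|\nu)$. Hence $V_\lambda\le\Phi_\lambda$, whatever the dynamics.

**Part B: tree systems approach $\Phi_\lambda$.** Take any policy on the tree system of depth $N$. Let $P_i$ be the law of the vertex $x(u)$ in domain $i$. Then $\mathcal J_s=1-P_s(o)$, and $L\ge d_{\rm KL}(P_s\|P_t)$ by data processing.

Since $x$ is uniform, $y=\xi_i^{-1}\circ x$ is independent of $\xi_i$. The action depends only on $y$ and independent randomness. Thus $x(u)=\xi_i(y(u))$, where $y(u)$ is independent of $\xi_i$.

Let $\mathcal B$ be a block of domain $i$ with parent vertex $\omega$. The permutation $\xi_i$ preserves $\mathcal B$. If $\omega\ne o$, it sends each point of $\mathcal B$ to $\omega$ with probability at most $\max\{1-\varepsilon,\varepsilon/d\}=1-\varepsilon$. If $\omega=o$, the corresponding bound is $1-\delta$. Hence

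$$P_i(\mathcal B)\ge\frac{P_i(\omega)}{1-\varepsilon}\quad(\omega\ne o),\qquad P_i(\mathcal B)\ge\frac{P_i(o)}{1-\delta}\quad(\omega=o).\tag{6}$$

Choose a depth $k\in\{1,\dots,N\}$ whose total mass under $P_s+P_t$ is at most $2/N$. Give the root label 0, and give label 3 to all vertices deeper than $k$. Give each remaining vertex label 1 if it is a child in a source block, and label 2 otherwise. Let $\mu,\nu$ be the laws of the label under $P_s,P_t$.

Each vertex with label 2 and depth less than $k$ is the parent of a source block. These blocks, the source root block, and the set of vertices with label 3 are pairwise disjoint. Summing (6) gives

$$\frac{\mu_0}{1-\delta}+\frac{\mu_2}{1-\varepsilon}+\mu_3\le1+\frac2{N(1-\varepsilon)}.$$

The second constraint in (1) holds for $\nu$ with the same error. Also, by data processing,

$$\mathcal J_s+\lambda L\ge1-\mu_0+\lambda\,d_{\rm KL}(\mu\|\nu).$$

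Apply this to an optimal policy for each $N$, and pass to a subsequence along which $(\mu,\nu)$ converges. The limit lies in $\mathcal Q(\delta,\varepsilon)$. Lower semicontinuity of the divergence gives $\sup_SV_\lambda(S)\ge\Phi_\lambda$. This proves (a).

**Part C: upper estimate of $\Phi_\lambda$.** A point mass at 3 shows that $\Phi_\lambda\le1$. For $z\ge0$ with $z>\kappa$, put

$$\theta=\frac1{1+z},\qquad q=\frac{\bar\delta}{1-\bar\varepsilon\theta}=\frac{\bar\delta(1+z)}{z-\kappa}.$$

If $2q\le1$, the vectors

$$\mu=(1-q-\theta q,\ q,\ \theta q,\ 0),\qquad\nu=(1-q-\theta q,\ \theta q,\ q,\ 0)$$

satisfy (4). Their divergence is $q(1-\theta)\log(1/\theta)\le qz^2$. Hence

$$\Phi_\lambda\le\frac{\bar\delta(1+z)(2+\lambda z^2)}{z-\kappa}.$$

If $2q>1$, this bound holds trivially.

In the three cases that define $\Psi$, take $z=0$, $z=2\lambda^{-1/2}$ and $z=2\kappa$, respectively. Since $\kappa\le2$ and $\lambda\ge1$, the bound is at most $2\bar\delta\Psi$, $18\bar\delta\Psi$ and $30\bar\delta\Psi$, respectively. Finally, $\bar\delta\le4\delta$.

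**Part D: lower estimate of $\Phi_\lambda$.** Take a feasible pair, and put $K=d_{\rm KL}(\mu\|\nu)$ and $V=1-\mu_0+\lambda K$. We may assume $V\le1/4$. By (3), $1-\nu_0\le2(1-\mu_0)+2K\le2V$, so $\mu_0+\nu_0\ge1$. Define

$$M=\mu_2+\nu_1,\qquad G=(\mu_1-\nu_1)+(\nu_2-\mu_2).$$

Adding the two constraints in (4) gives

$$G\ge\delta+\kappa M.\tag{7}$$

We also have $M\le2M+G=\mu_1+\mu_2+\nu_1+\nu_2\le3V$. By the Cauchy–Schwarz inequality and (3),

$$G^2\le2K(2M+G)\le6V^2/\lambda.\tag{8}$$

Suppose first that $\kappa\le\lambda^{-1/2}$, so that $1/\Psi=\max\{\lambda^{-1/2},-\kappa\}$. Then (7) and (8) give

$$\delta\le G-\kappa M\le(\sqrt6+3)V/\Psi,$$

and hence $V\ge\delta\Psi/6$.

Suppose instead that $\kappa\ge\lambda^{-1/2}$. Then (7) gives $G\ge\delta$ and $M\le G/\kappa$. By (8) and $\kappa\le2$,

$$K\ge\frac{G}{2(2/\kappa+1)}\ge\frac{\delta\kappa}8.$$

Hence $V\ge\lambda K\ge\delta\Psi/8$. This proves (b). ∎
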